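\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\n}[1]{\|#1\|}
\newcommand{\hs}[1]{\|#1\|_{\mathrm{HS}}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\Li}{L}
\DeclareMathOperator{\Herm}{Herm}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
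\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\cnt}{cnt}
\DeclareMathOperator{\Rea}{Re}

\title[Phase Retrievable Subspaces and Capacity]{Phase Retrievable Subspaces and the Phase Retrieval Capacity of a Super Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A super operator which is not phase retrievable may still determine all positive semidefinite operators of rank at most $k$ supported on a suitable subspace. We find the largest dimension of such a subspace within a factor of four, for every super operator and every $k$. The only obstruction is a shortage of independent measurements on some subspace of small codimension. We then prove a restricted invertibility theorem for super operators, and use it to bound the best Lipschitz constant from both sides by the distance to this obstruction.

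From these results we obtain a single-letter formula for the zero-error phase retrieval capacity of every super operator, and in particular of every quantum channel. Below capacity, retrieval is possible with a Lipschitz constant polynomial in the dimension. Above capacity, even injectivity fails on every subspace.
\end{abstract}

\maketitle

\section{Introduction}

A device that measures or transmits a quantum state usually destroys part of the information in it. When the device cannot be changed, the standard remedy is to restrict its inputs to a code, that is, to a subspace. This paper asks how large such a subspace can be when the goal is phase retrieval, how stable the retrieval can be made, and how the answers grow when the device is used many times.

In Frame Theory, phase retrieval is the recovery of a vector $x$, up to a unimodular scalar, from the magnitudes $|\pair{y_a}{x}|$ \cite{BCE}. Their squares are linear in $xx^*$, so the question is whether a linear map is injective on positive semidefinite operators of rank at most one. Liu and Han \cite{LH} studied this question for quantum channels. Ch\'avez-Dom\'inguez and Isu \cite{CI} extended it to arbitrary super operators $\Phi:\Li(\cX)\to\Li(\cY)$ and to the set $\cP_k$ of positive semidefinite operators of rank at most $k$. They showed by compactness that injectivity on $\cP_k$ always comes with some Lipschitz constant. We work in their setting and study
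\[
\pr_k(\Phi)=\max\{\dim\cE:\ \Phi\text{ is injective on the elements of $\cP_k$ supported on }\cE\subseteq\cX\}.
\]
Thus $\Phi$ is $\cP_k$-phase retrievable exactly when $\pr_k(\Phi)=\dim\cX$.

When the measurements can be chosen freely, $4k(d-k)$ of them suffice in dimension $d\ge 2k$ \cite{CEHV,HMW,KW}, and $O(kd)$ random ones are stable \cite{KRT}. Much less is known for a prescribed $\Phi$. Phase retrievable subspaces were studied for frames in \cite{HJLS} and for twirling channels in \cite{HL24}, and generic subspaces are treated in \cite{BDES} for second moments of group representations. For general channels, necessary conditions and stability estimates on the whole space appear in \cite{LHN,HL26}. We are not aware of an earlier determination of the order of $\pr_k(\Phi)$ for general $\Phi$, even when $k=1$.

Our results are as follows. The scalars are complex throughout, and precise definitions are given in Section \ref{sec:prelim}.

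\begin{enumerate}[(a)]
\item We determine $\pr_k(\Phi)$ within a factor of four by counting parameters on subspaces (Theorem \ref{thm:count}). The lower bound is attained by almost every subspace.

\item We prove a restricted invertibility theorem. If three explicit marginals of $\Phi$ have small norm, then $\Phi$ does stable phase retrieval on a random subspace (Theorem \ref{thm:ri}). No logarithmic factors are lost, and for fixed $k$ the worst pair of inputs is separated as well as an average pair, up to a constant.

\item For arbitrary $\Phi$ we bound the best Lipschitz constant from both sides, in terms of the distance from $\Phi$ to the maps that fail the count (Theorem \ref{thm:distance}). We also show that injectivity can always be upgraded to dimension-free stability, by preconditioning and giving up a constant factor in the dimension (Corollary \ref{cor:precond}).

\item We determine the exact exponential growth rate of phase retrievable subspaces for $\Phi^{\otimes m}$ (Theorem \ref{thm:capacity}). For subspaces of dimension $d=2^{Rm}$ and rank $k=d^\alpha$, $0\le\alpha\le1$, the threshold for $R$ is
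\[
C_\alpha(\Phi)=\min_{\theta}\frac{E_\theta(\Phi)}{1+\alpha\theta_3},
\]
where $\theta\in\mathbb{R}^3$ is a probability vector and $E_\theta(\Phi)$ is an entropy optimization over a \emph{single} copy of $\Phi$. Below the threshold the Lipschitz constant can be taken polynomial in $d$, and above it no subspace works.
\end{enumerate}

A single-letter formula is not what one would expect here. There are quantum measurements with $\pr_1(\Phi)=2$ and $\pr_1(\Phi\otimes\Phi)$ arbitrarily large (Example \ref{ex:arrow}). Moreover, the related capacities of \cite{HW,HP}, which ask for almost isometric transmission, are known in general only through regularized formulas. The case $\alpha=1$ asks for injectivity on all of $\Li(\cE)$, so it gives the growth rate of Weaver's quantum cliques \cite{Wea} in the tensor powers of any operator system.

Our approach treats $\Phi$ as a tensor of order three and draws on the theory of tensor ranks. The functionals $E_\theta$ and their additivity are due to Christandl, Vrana and Zuiddam \cite{CVZ}, and minima of the above form are known to compute asymptotic slice ranks and their weighted versions \cite{CVZ,CLZ}. What is new in (d) is that phase retrieval attains this value, and does so stably. Other borrowed ideas are credited where they are used.

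\section{Notation and preliminaries}\label{sec:prelim}

All spaces are finite-dimensional complex Hilbert spaces, inner products are conjugate-linear in the first variable, and $n=\dim\cX$. For a subspace $\cU\subseteq\cX$ we regard $\Li(\cU)$, $\Herm(\cU)$ and $\cP_k(\cU)$ as sets of operators on $\cX$ supported on $\cU$. We write $\n{\cdot}_p$ for the Schatten norms and $s_1(M)\ge s_2(M)\ge\cdots$ for the singular values, padded with zeros. Projections are orthogonal, and the corank of a projection is the dimension of its kernel. The von Neumann entropy $H$ and $\log$ are in base two. The letters $c,C$ denote positive absolute constants that may change from line to line.

Only the Euclidean structure of the target will matter, so a \emph{super operator} will be any linear map $\Phi:\Li(\cX)\to\cH$ into a Hilbert space. This covers $\cH=\Li(\cY)$ with the Frobenius norm, as well as measurements, for which $\cH=\C^\Sigma$.

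\begin{definition}
A subspace $\cE\subseteq\cX$ is \emph{$\cP_k$-phase retrievable} for $\Phi$ if $\Phi$ is injective on $\cP_k(\cE)$. Its lower Lipschitz constant is
\[
\lambda_k(\Phi,\cE)=\inf\Big\{\frac{\n{\Phi(\rho-\sigma)}}{\n{\rho-\sigma}_1}:\ \rho,\sigma\in\cP_k(\cE),\ \rho\ne\sigma\Big\}.
\]
\end{definition}

Note that $\pr_k(\Phi)\ge1$ whenever $\Phi\neq0$, since the operators $xx^*$ span $\Li(\cX)$.

Fix an orthonormal basis $(e_a)$ of $\cH$ and put $S_a=\Phi^*(e_a)$. Then $\Phi(X)=\sum_a\pair{S_a}{X}e_a$, and the Hilbert--Schmidt norm of $\Phi$ is given by $\hs{\Phi}^2=\sum_a\n{S_a}_2^2$. For independent uniformly random unit vectors $x,y\in\cX$ we have
\begin{equation}\label{eq:average}
\Ex\n{\Phi(xy^*)}^2=\hs{\Phi}^2/n^2 .
\end{equation}

\begin{definition}
The \emph{marginals} of $\Phi\ne0$ are the states
\[
\tau_1=\frac{\sum_aS_aS_a^*}{\hs{\Phi}^2},\qquad \tau_2=\frac{\sum_aS_a^*S_a}{\hs{\Phi}^2},\qquad \tau_3=\frac{\Phi\Phi^*}{\hs{\Phi}^2}
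\]
on $\cX$, $\cX$ and $\cH$. For $D>0$, we call $\Phi$ \emph{$(D,k)$-balanced} if $\n{\tau_1}_\infty,\n{\tau_2}_\infty\le 1/D$ and $\n{\tau_3}_\infty\le 1/(kD)$.
\end{definition}

The marginals do not depend on the basis, and those of a tensor product are the tensor products of the marginals. For $A,B\in\Li(\cX)$ and $\Lambda\in\Li(\cH)$ we write $\Phi_{A,B,\Lambda}(X)=\Lambda\Phi(AXB^*)$. Clearly
\begin{equation}\label{eq:ideal}
\hs{\Phi_{A,B,\Lambda}}\le\n{A}_\infty\n{B}_\infty\n{\Lambda}_\infty\hs{\Phi}.
\end{equation}
Projections $P_1,P_2,P_3$ placed in the three slots act as commuting projections on the space of super operators. Hence
\begin{equation}\label{eq:union}
\hs{\Phi_{P_1,P_2,P_3}}^2\ge\hs{\Phi}^2\Big(1-\sum_{i=1}^3\Tr\big[(\one-P_i)\tau_i\big]\Big).
\end{equation}

For $e\ge0$ let $f_k(e)=e^2-\max\{e-k,0\}^2$, and let $f_k(e)=0$ for $e<0$. This is the real dimension of $\cP_k(\C^e)$, and it is nondecreasing in $k$ and $e$. The next lemma restates a count from \cite[Sec.~5]{CI}.

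\begin{lemma}\label{lem:tangent}
For every subspace $\cU$, the set $\cP_k(\cU)-\cP_k(\cU)$ contains a real vector space of dimension $f_k(\dim\cU)$.
\end{lemma}

\begin{proof}
Fix $Y\in\Li(\C^k,\cU)$ of maximal rank. As $X$ runs over $\Li(\C^k,\cU)$, the operators
\[
(X+Y)(X+Y)^*-(X-Y)(X-Y)^*=2(XY^*+YX^*)
\]
run over all elements of $\Herm(\cU)$ whose compression to $\cU\ominus\range(Y)$ is zero.
\end{proof}

A \emph{standard Gaussian} vector or matrix has independent circular complex Gaussian entries with mean zero and $\Ex|g|^2=1$. We use three standard facts; see \cite{BLM,Ver}.
\begin{enumerate}[(F1)]
\item If $z$ is standard Gaussian and $f$ is real-valued and $L$-Lipschitz, then $\operatorname{Var}f(z)\le L^2/2$ and $\Pr\{f(z)\le\Ex f(z)-u\}\le e^{-u^2/L^2}$ for $u\ge0$.
\item (Chevet's inequality.) If $\Gamma$ is a standard Gaussian matrix with $d$ columns and $J$ is fixed, then $\Ex\n{J\Gamma}_\infty\le C(\n{J}_2+\sqrt d\,\n{J}_\infty)$.
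\item For probability measures $\pi,\pi'$ and a $\pi'$-integrable function $\varphi$, we have $\Ex_{\pi'}\varphi\le\ln\Ex_\pi e^{\varphi}+\mathrm{KL}(\pi'\|\pi)$, where $\mathrm{KL}$ is the relative entropy in natural units.
\end{enumerate}

\section{Characterization of phase retrievable subspaces via a counting property}\label{sec:count}

Let $N_\Phi(\cU)=\dim_{\mathbb R}\Phi(\Herm(\cU))$. This is the number of independent real measurements that $\Phi$ performs on inputs supported on $\cU$. A subspace of dimension $d$ meets $\cU$ in dimension at least $d-\codim\cU$, which suggests the following condition.

\begin{definition}
We say that $\Phi$ has the \emph{counting property} of order $d$ for $\cP_k$ if
\[
N_\Phi(\cU)\ge f_k(d-\codim\cU)\quad\text{for every subspace }\cU\subseteq\cX .
\]
The largest such $d$ is denoted $\cnt_k(\Phi)$. Taking $\cU=\{0\}$ shows that $\cnt_k(\Phi)\le n$.
\end{definition}

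The next proposition shows that a condition of this type is also sufficient. Its proof adapts the tangent space argument that compares the slice rank of a tensor with its geometric rank \cite{AKZ,CM,KMZ}, and combines it with an argument of Flanders \cite{Fla}. For $d\ge2k$ we have $f_{2k}(d)=4k(d-k)$, which is the familiar threshold for generic measurements.

\begin{proposition}\label{prop:generic}
Let $1\le d\le n$. Suppose that $N_\Phi(\cU)\ge f_{2k}(d)$ whenever $\codim\cU\le 2d-2$. Then almost every $d$-dimensional subspace of $\cX$ is $\cP_k$-phase retrievable for $\Phi$.
\end{proposition}

\begin{proof}
Call $A\in\Li(\C^d,\cX)$ bad if $\Phi(AMA^*)=0$ for some nonzero Hermitian $M$ of rank at most $2k$. If $A$ is not bad, then it is injective and its range is $\cP_k$-phase retrievable. Suppose that the bad operators have positive measure. Then for some $1\le\ell\le\min\{2k,d\}$ the semialgebraic set
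\[
\{(A,M):\ M=M^*,\ \rank M=\ell,\ \n{M}_2=1,\ \Phi(AMA^*)=0\}
\]
has dimension at least $2nd$. The matrix $M$ ranges over a set of dimension $g=\ell(2d-\ell)-1<f_{2k}(d)$. By the dimension theory of semialgebraic sets \cite[Chs.~2 and 9]{BCR}, we can fix $M$ so that the zero set of the real quadratic map $q(A)=\Phi(AMA^*)$ contains a smooth manifold of real codimension at most $g$.

Let $A_0$ be a point of this manifold, $T$ its tangent space there, and $q'$ the derivative of $q$ at $A_0$. For a smooth curve $A(t)$ in the manifold with $A(0)=A_0$, differentiating $q(A(t))=0$ once and twice gives
\[
q'(\dot A(0))=0,\qquad 2q(\dot A(0))+q'(\ddot A(0))=0 .
\]
By the first identity, $W=\range(q')$ has real dimension at most $g$. By the second, $q(T)\subseteq W$.

Each real linear functional $\varphi$ on $\cH$ that vanishes on $W$ determines a Hermitian $S$ with $\Tr(SX)=\varphi(\Phi(X))$ for all $X\in\Herm(\cX)$. Let $\mathcal S$ be the real vector space of these operators. For $S\in\mathcal S$, the real quadratic form $A\mapsto\Tr(SAMA^*)=\pair{A}{SAM}$ has rank $2\ell\rank S$. It vanishes on $T$, so its rank is at most $2g$. Thus $\rank S\le g/\ell<2d-\ell$, and hence $\rank S\le 2d-2$.

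Choose $S_0\in\mathcal S$ of maximal rank, put $\cU=\ker S_0$, and let $P$ be the projection onto $\cU$. For $S\in\mathcal S$ and small real $t$, the compression of $S_0+tS$ to $\cU^\perp$ is invertible, and its Schur complement is $tPSP+O(t^2)$. Maximality of the rank forces this Schur complement to vanish, so $PSP=0$. Since $S\in\mathcal S$ was arbitrary, $\Phi(\Herm(\cU))\subseteq W$. We have found $\cU$ with $\codim\cU\le2d-2$ and $N_\Phi(\cU)\le g<f_{2k}(d)$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:count}
For every super operator $\Phi$ and every $k\in\mathbb N$,
\[
\tfrac14\cnt_k(\Phi)\le\pr_k(\Phi)\le\cnt_k(\Phi).
\]
Moreover, almost every subspace of dimension $\lceil\cnt_k(\Phi)/4\rceil$ is $\cP_k$-phase retrievable.
\end{theorem}

\begin{proof}
If $\cE$ is $\cP_k$-phase retrievable, then $\Phi$ is injective on the vector space given by Lemma \ref{lem:tangent} for $\cE\cap\cU$. Hence $N_\Phi(\cU)\ge f_k(\dim\cE-\codim\cU)$, which is the upper bound.

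Now let $d=\lceil\cnt_k(\Phi)/4\rceil$, which we may assume is positive. Since $\cnt_k(\Phi)\ge4d-3$, every $\cU$ of codimension at most $2d-2$ has $N_\Phi(\cU)\ge f_k(2d-1)$. By Proposition \ref{prop:generic} it remains to check that $f_k(2d-1)\ge f_{2k}(d)$. If $d\ge2k$ this reads $k(4d-2-k)\ge4k(d-k)$, which is true. If $d<2k$, then $k\ge(d+1)/2$ and
\[
f_k(2d-1)\ge(2d-1)^2-\tfrac94(d-1)^2\ge d^2=f_{2k}(d).\qedhere
\]
\end{proof}

\begin{remark}
The constant $1/4$ cannot be replaced by any number larger than $1/2$. For the map sending an $n\times n$ matrix to its diagonal we have $N_\Phi(\cU)\ge\dim\cU$, and so $\cnt_1(\Phi)=\lceil n/2\rceil$. A phase retrievable subspace of dimension $d$ gives a phase retrievable frame of $n$ vectors in $\C^d$, and this requires $n\ge4d-O(\log d)$ \cite{HMW}.
\end{remark}

\section{Stability of balanced super operators on random subspaces}\label{sec:ri}

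The argument of Section \ref{sec:count} says nothing about Lipschitz constants. In this section we prove a quantitative statement for balanced super operators, in the spirit of the restricted invertibility theorem of Bourgain and Tzafriri \cite{BT}.

A net argument would need a dimension-free upper bound valid for all inputs, and such a bound is false already for Gaussian frames with $O(d)$ vectors. We instead perturb the input at random and apply (F3), so that an upper bound is needed only on average. This smoothing method was used for sample covariance matrices by Oliveira \cite{Oli} and Mourtada \cite{Mou}. In our setting the measurements are not independent, and Lemma \ref{lem:smallball} takes the place of independence.

Until the end of Proposition \ref{prop:gauss} we assume that
\begin{equation}\label{eq:standing}
\Phi\text{ is $(D,k)$-balanced},\quad \hs{\Phi}=1,\quad\Phi(\one)=0,\quad D\ge6,\quad 1\le d\le D .
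\end{equation}
Let $\Gamma\in\Li(\C^d,\cX)$ be standard Gaussian, and put $\Psi(M)=\Phi(\Gamma M\Gamma^*)$ for $M\in\Li(\C^d)$.

\begin{lemma}\label{lem:upper}
There is an absolute constant $C_1$ such that, with probability at least $7/8$,
\[
\sum_{i=1}^d\n{\Psi(e_ix^*)}^2\le C_1d\n{x}^2\quad\text{and}\quad\sum_{i=1}^d\n{\Psi(xe_i^*)}^2\le C_1d\n{x}^2\qquad\text{for all }x\in\C^d .
\]
\end{lemma}

\begin{proof}
Let $J(\Gamma)$ be the block column with blocks $\Gamma^*S_a$. The first sum equals $\n{J(\Gamma)\Gamma x}^2$. Since $\Phi(\one)=0$, each $S_a$ is traceless and $J(\Gamma)\Gamma$ has mean zero. Let $\Gamma'$ be an independent copy of $\Gamma$. Jensen's inequality and the substitution $(\Gamma\pm\Gamma')/\sqrt2$ give
\[
\Ex\n{J(\Gamma)\Gamma}_\infty\le\Ex\n{J(\Gamma)\Gamma-J(\Gamma')\Gamma'}_\infty=\Ex\n{J(\Gamma)\Gamma'+J(\Gamma')\Gamma}_\infty\le2\,\Ex\n{J(\Gamma)\Gamma'}_\infty .
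\]
We have $\Ex\n{J(\Gamma)}_2^2=d$. Also $J(\Gamma)^*J(\Gamma)=\Theta(\Gamma\Gamma^*)$, where $\Theta(X)=\sum_aS_a^*XS_a$. The entries of $\Gamma\Gamma^*-d\one$ are centered and uncorrelated with variance $d$, so
\[
\Ex\n{\Theta(\Gamma\Gamma^*)-d\tau_2}_2^2=d\,\hs{\Theta}^2=d\sum_{a,b}|\pair{S_a}{S_b}|^2=d\Tr\tau_3^2\le1 .
\]
As $d\n{\tau_2}_\infty\le1$, it follows that $\Ex\n{J(\Gamma)}_\infty^2\le2$. Applying (F2) conditionally on $\Gamma$ yields $\Ex\n{J(\Gamma)\Gamma}_\infty\le C\sqrt d$. The second sum is treated in the same way with $S_a^*$ in place of $S_a$. Markov's inequality finishes the proof.
\end{proof}

For $M\in\Li(\C^d)$, let $\nu(M)$ be the number of indices $j\le2k$ with $s_j(M)\ge1/2$. Put $c_1=1/1200$.

\begin{lemma}\label{lem:smallball}
For every fixed $M\in\Li(\C^d)$,
\[
\Ex\exp\big(c_1D\nu(M)-D\n{\Psi(M)}^2\big)\le2 .
\]
\end{lemma}

\begin{proof}
We may assume $\nu=\nu(M)\ge1$. Let $h=\lceil\nu/6\rceil$, so that $h\le k$.

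We first compress $M$ to a diagonal matrix. Suppose $i\le h$ and $v_1,\dots,v_{i-1}$ have been chosen. Let $P$ project onto the orthogonal complement of $\{v_j,Mv_j,M^*v_j:j<i\}$. Then $M-PMP$ has rank at most $6(i-1)<\nu$, so $\n{PMP}_\infty\ge1/2$. The numerical radius is at least half the norm, so there is a unit vector $v_i\in\range(P)$ with $|\pair{v_i}{Mv_i}|\ge1/4$. Shrinking the orthonormal vectors $v_i$ and using them as columns, we get a contraction $V\in\Li(\C^h,\C^d)$ with
\[
V^*MV=\tfrac14\operatorname{diag}(\omega_1,\dots,\omega_h),\qquad|\omega_i|=1 .
\]

Next let $z\in\cH$ be standard Gaussian and independent of $\Gamma$, and put $S=\Phi^*(z)$. Then $2\Rea\pair{z}{\Psi(M)}=\pair{\Gamma}{W\Gamma}$, where $W$ is the Hermitian operator $X\mapsto S^*XM+SXM^*$ on $\Li(\C^d,\cX)$. Integrating first in $z$, and then in the other order, we obtain
\[
\Ex_\Gamma e^{-D\n{\Psi(M)}^2}=\Ex_z\Ex_\Gamma e^{i\sqrt D\pair{\Gamma}{W\Gamma}}=\Ex_z\det(\one-i\sqrt DW)^{-1}\le\Ex_z\det(\one+DW^2)^{-1/2}.
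\]
Compressing $W$ by the contraction $X\mapsto XV^*$ gives $\frac14W_0$, where $W_0=\bigoplus_{i=1}^h(\omega_iS^*+\overline{\omega_i}S)$. This does not increase any singular value. Therefore
\begin{equation}\label{eq:laplace}
\Ex_\Gamma e^{-D\n{\Psi(M)}^2}\le\Ex_ze^{-f(z)^2/2},\qquad f(z)=\Big(\Tr\ln\big(\one+\tfrac{D}{16}W_0^2\big)\Big)^{1/2}.
\end{equation}

We have $\Ex\Tr W_0^2=2h$. Wick's formula gives $\Ex\n{S}_4^4=\Tr\tau_1^2+\Tr\tau_2^2\le2/D$, and so $\Ex\Tr W_0^4\le32h/D$. From $\ln(1+t)\ge t-t^2/2$ we get
\[
\Ex f(z)^2\ge\frac{D}{16}\cdot2h-\frac{D^2}{512}\cdot\frac{32h}{D}=\frac{hD}{16}.
\]
The function $t\mapsto\sqrt{\ln(1+t^2)}$ is $1$-Lipschitz. Moreover $W_0$ is real linear in $z$, with $\n{W_0}_2^2\le4h\pair{z}{\tau_3z}\le4\n{z}^2/D$. By the Hoffman--Wielandt inequality, $f$ is $\frac12$-Lipschitz. Since $hD\ge6$, the variance bound in (F1) gives $\Ex f\ge\sqrt{hD}/5$. The tail bound with $u=\sqrt{hD}/10$ now shows that the expectations in \eqref{eq:laplace} are at most
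\[
e^{-hD/200}+e^{-hD/25}\le2e^{-\nu D/1200}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:gauss}
Assume \eqref{eq:standing} and $d\le cD$. With probability at least $3/4$ we have $\hs{\Psi}\le Cd$ and
\[
\n{\Psi(M)}\ge c\,k^{-3/2}\n{M}_1\qquad\text{for all $M\in\Li(\C^d)$ with }\rank M\le2k .
\]
\end{proposition}

\begin{proof}
Let $\eta\in(0,1)$ be an absolute constant to be chosen. For $1\le\ell,j\le2k$ put
\[
w_j=(\ell/j)^2,\qquad\varepsilon_j=\eta\min\{w_j^{-1},w_j^{1/3}\}.
\]
Let $\pi_\ell$ be the joint law of independent centered circular Gaussian vectors $u_j,v_j\in\C^d$, $j\le 2k$, with covariances $\frac{w_j+\varepsilon_j}{d}\one$. Write $\widetilde M=\sum_ju_jv_j^*$. By Lemma \ref{lem:smallball}, Fubini's theorem and Markov's inequality, $\Gamma$ satisfies
\begin{equation}\label{eq:prior}
\Ex_{\pi_\ell}\exp\big(c_1D\nu(\widetilde M)-D\n{\Psi(\widetilde M)}^2\big)\le e^{3\ell}\qquad\text{for all }\ell\le 2k
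\end{equation}
with probability at least $1-\sum_{\ell\ge1}2e^{-3\ell}>7/8$. Fix a $\Gamma$ for which both \eqref{eq:prior} and the conclusion of Lemma \ref{lem:upper} hold. In particular $\hs{\Psi}^2\le C_1d^2$.

Let $M\ne0$ have rank at most $2k$. Choose $\ell$ maximizing $\ell^2s_\ell(M)$, and scale $M$ so that $s_\ell(M)=1$. Then $s_j(M)\le w_j$ for all $j\le 2k$, and hence $\n{M}_1\le2\ell^2$. Write $M=\sum_{j\le2k}x_jy_j^*$ with $\n{x_j}^2=\n{y_j}^2=s_j(M)$. Let $\pi'$ be the law of $u_j=x_j+\xi_j$ and $v_j=y_j+\zeta_j$, where the $\xi_j,\zeta_j$ are independent centered circular Gaussian vectors with covariances $\frac{\varepsilon_j}{d}\one$.

We will use $\sum_{j\le\ell}\ln(\ell/j)\le\ell$ and $\sum_{j>\ell}(\ell/j)^{4/3}\le3\ell$. Since $s_j(M)\le w_j$, the formula for the relative entropy of Gaussian measures gives
\[
\mathrm{KL}(\pi'\|\pi_\ell)\le2d\sum_j\ln\Big(1+\frac{w_j}{\varepsilon_j}\Big)\le2d\ell\Big(\ln\frac2\eta+4+\frac3\eta\Big)\le\frac{16d\ell}{\eta}.
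\]
Under $\pi'$ we have $\widetilde M-M=\sum_j(\xi_jy_j^*+x_j\zeta_j^*+\xi_j\zeta_j^*)$, and all the terms on the right are centered and mutually uncorrelated. Thus
\[
\Ex_{\pi'}\n{\widetilde M-M}_2^2\le\sum_j(2w_j\varepsilon_j+\varepsilon_j^2)\le3\eta\ell+3\eta\sum_{j>\ell}(\ell/j)^{4/3}\le12\eta\ell .
\]
By Lemma \ref{lem:upper}, $\Ex\n{\Psi(\xi_jy^*)}^2\le C_1\varepsilon_j\n{y}^2$ for every $y$, and likewise with the noise on the other side. The same computation therefore gives
\[
\Ex_{\pi'}\n{\Psi(\widetilde M)}^2\le\n{\Psi(M)}^2+12C_1\eta\ell .
\]
Mirsky's inequality $\sum_j|s_j(\widetilde M)-s_j(M)|^2\le\n{\widetilde M-M}_2^2$ shows that $\nu(\widetilde M)\ge\ell-4\n{\widetilde M-M}_2^2$. Hence $\Ex_{\pi'}\nu(\widetilde M)\ge(1-48\eta)\ell$.

Now apply (F3) to the exponent in \eqref{eq:prior}, insert these three estimates, and divide by $D$. The result is
\[
\n{\Psi(M)}^2\ge\ell\Big(c_1(1-48\eta)-12C_1\eta-\frac{19d}{\eta D}\Big).
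\]
Choose $\eta$ small, and then $d/D$ small, so that the right side is at least $c_1\ell/2$. Since $\n{M}_1\le2\ell^2$ and $\ell\le2k$, the proof is complete.
\end{proof}

\begin{theorem}\label{thm:ri}
There is an absolute constant $c_2>0$ with the following property. If $\Phi$ is $(D,k)$-balanced and $1\le d\le c_2D$, then with probability at least $1/2$ a uniformly random $d$-dimensional subspace $\cE\subseteq\cX$ satisfies
\[
\lambda_k(\Phi,\cE)\ge\frac{c_2}{k^{3/2}}\cdot\frac{\hs{\Phi}}{n}.
\]
In particular, every $(D,k)$-balanced super operator has $\pr_k(\Phi)\ge cD$.
\end{theorem}

\begin{proof}
Normalize $\hs{\Phi}=1$. Taking $c_2$ small ensures $D\ge12$. Let $Q$ project onto $\Phi(\one)^\perp$, so that $\hs{Q\Phi}^2\ge1-\n{\tau_3}_\infty\ge1/2$. Composing with $Q$ does not increase the norms of the unnormalized marginals. Hence $\Phi_0=Q\Phi/\hs{Q\Phi}$ satisfies \eqref{eq:standing} with $D/2$ in place of $D$, and $\n{\Phi(X)}\ge\n{\Phi_0(X)}/\sqrt2$ for all $X$.

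Apply Proposition \ref{prop:gauss} to $\Phi_0$, and let $\cE=\range(\Gamma)$, which is uniformly distributed. Since $d\le D\le n$, (F2) gives $\n{\Gamma}_\infty^2\le Cn$ with probability at least $3/4$. Every $X\in\cP_k(\cE)-\cP_k(\cE)$ has the form $\Gamma M\Gamma^*$ with $\rank M\le2k$, and then $\n{X}_1\le Cn\n{M}_1$. This proves the estimate. For the last assertion take $d=\lfloor c_2D\rfloor$, or use $\pr_k(\Phi)\ge1$ if $c_2D<1$.
\end{proof}

\begin{remark}
By \eqref{eq:average}, $\hs{\Phi}/n$ is the average size of the output on a normalized rank one input, so it is the natural scale for a random subspace. We have not tried to optimize the power of $k$.
\end{remark}

\section{Stability of arbitrary super operators}\label{sec:stability}

To pass to arbitrary super operators we need a quantitative form of the counting property.

\begin{definition}
For real $u\ge0$, let $\delta_k(\Phi,u)$ be the minimum of $\hs{\Phi_{P,P,Q}}$ over all projections $P$ on $\cX$ of corank at most $u$ and all projections $Q$ on $\cH$ of corank at most $ku$.
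\end{definition}

Equivalently, $\delta_k(\Phi,u)$ is the Hilbert--Schmidt distance from $\Phi$ to the set of super operators that have rank at most $ku$ on $\Li(\cU)$ for some $\cU$ of codimension at most $u$.

The next lemma balances any super operator outside this set. It is a norm minimization in the style of Kempf and Ness \cite{KN}. For $k=1$ and unrelated left and right scalings, its qualitative part corresponds to Derksen's comparison of slice rank with $G$-stable rank \cite{Der}. We need the same scaling on both sides, together with a bound on its cost.

\begin{lemma}\label{lem:balance}
Let $\hs{\Phi}=1$, $D>0$ and $\delta=\delta_k(\Phi,6D)>0$. Then there are invertible contractions $A$ and $\Lambda$ such that $\Phi_{A,A,\Lambda}$ is $(D,k)$-balanced and $\hs{\Phi_{A,A,\Lambda}}\ge\delta^2$.
\end{lemma}

\begin{proof}
For invertible contractions $A\in\Li(\cX)$ and $\Lambda\in\Li(\cH)$ define
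\[
p=-\frac{\ln|\det A|}{D}-\frac{\ln|\det\Lambda|}{kD}\ge0,\qquad F(A,\Lambda)=\ln\hs{\Phi_{A,A,\Lambda}}+p .
\]
At most $6D$ singular values of $A$, and at most $6kD$ singular values of $\Lambda$, are smaller than $e^{-p/6}$. So there are projections $P$ and $Q$, of coranks at most $6D$ and $6kD$, with $\n{A^{-1}P}_\infty\le e^{p/6}$ and $\n{Q\Lambda^{-1}}_\infty\le e^{p/6}$. By \eqref{eq:ideal},
\begin{equation}\label{eq:coercive}
\delta\le\hs{\Phi_{P,P,Q}}\le e^{p/2}\hs{\Phi_{A,A,\Lambda}} .
\end{equation}
Thus $F\ge\ln\delta+p/2$. The sublevel sets of $p$ are compact, so $F$ attains its minimum at some pair $(A,\Lambda)$. Since $F(\one,\one)=0$, this pair has $e^{-p/2}\ge\delta$, and \eqref{eq:coercive} gives $\hs{\Phi_{A,A,\Lambda}}\ge\delta^2$.

Let $\tau_i$ be the marginals of $\Phi_{A,A,\Lambda}$. For a unit vector $x$ and $0\le t<1$, the operator $A(\one-txx^*)$ is again an invertible contraction. The right derivative of $F$ along this path at $t=0$ is $1/D-\pair{x}{(\tau_1+\tau_2)x}$, and it must be nonnegative. Hence $\n{\tau_1+\tau_2}_\infty\le1/D$. In the same way, the paths $(\one-tzz^*)\Lambda$ for unit vectors $z\in\cH$ give $\n{\tau_3}_\infty\le1/(kD)$.
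\end{proof}

\begin{theorem}\label{thm:distance}
Put $C_2=6/c_2$. If $\hs{\Phi}=1$ and $1\le k\le d\le n$, then
\[
\frac{c_2\,\delta_k(\Phi,C_2d)^2}{n\,k^{3/2}}\le\sup_{\dim\cE=d}\lambda_k(\Phi,\cE)\le\delta_k(\Phi,d/4).
\]
If $\delta_k(\Phi,d/4)=0$, then no subspace of dimension $d$ is $\cP_k$-phase retrievable.
\end{theorem}

\begin{proof}
For the lower bound we may assume $\delta=\delta_k(\Phi,C_2d)>0$. Apply Lemma \ref{lem:balance} with $D=d/c_2$, and then Theorem \ref{thm:ri} to $\Phi'=\Phi_{A,A,\Lambda}$. We get a subspace $\cE'$ of dimension $d$ with $\lambda_k(\Phi',\cE')\ge c_2\delta^2/(nk^{3/2})$. Since $A$ and $\Lambda$ are contractions, $\n{\Phi(AXA^*)}\ge\n{\Phi'(X)}$ and $\n{AXA^*}_1\le\n{X}_1$. Hence $\lambda_k(\Phi,A\cE')\ge\lambda_k(\Phi',\cE')$.

For the upper bound, let $\dim\cE=d$ and let $P,Q$ attain $\delta_k(\Phi,d/4)$. The space $\cU=\cE\cap\range(P)$ has dimension $e\ge3d/4$, so $f_k(e)\ge e\min\{k,e\}\ge9kd/16$. The equation $(\one-Q)\Phi(X)=0$ imposes at most $kd/2$ real linear conditions. By Lemma \ref{lem:tangent} it has a nonzero solution $X\in\cP_k(\cU)-\cP_k(\cU)$. For this $X$,
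\[
\n{\Phi(X)}=\n{\Phi_{P,P,Q}(X)}\le\delta_k(\Phi,d/4)\n{X}_1 .
\]
This proves the upper bound and the last assertion.
\end{proof}

Combining the last assertion with Lemma \ref{lem:balance}, we see that injectivity alone produces a balanced scaling.

\begin{corollary}\label{cor:balanced}
If $1\le k\le d\le\pr_k(\Phi)$, then $\Phi_{A,A,\Lambda}$ is $(d/24,k)$-balanced for some invertible $A$ and $\Lambda$.
\end{corollary}

Consequently, however badly conditioned $\Phi$ may be, a suitable linear encoding and a suitable measurement of the output give a Lipschitz constant that depends only on $k$.

\begin{corollary}\label{cor:precond}
If $1\le k\le d\le c\,\pr_k(\Phi)$, there are $V\in\Li(\C^d,\cX)$ and $\Lambda\in\Li(\cH)$ such that $\Psi(M)=\Lambda\Phi(VMV^*)$ has the following properties.
\begin{enumerate}[(a)]
\item $\Ex\n{\Psi(xy^*)}^2=1$ for independent uniformly random unit vectors $x,y\in\C^d$.
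\item $\n{\rho-\sigma}_1\le Ck^{3/2}\n{\Psi(\rho-\sigma)}$ for all $\rho,\sigma\in\cP_k(\C^d)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Use Corollary \ref{cor:balanced} to make $\Phi$ $(\pr_k(\Phi)/24,k)$-balanced, and arrange \eqref{eq:standing} as in the proof of Theorem \ref{thm:ri}. Proposition \ref{prop:gauss} gives a map $\Psi$ of the required form that satisfies (b) and $\hs{\Psi}\le Cd$. Rescale it so that $\hs{\Psi}=d$, which is (a) by \eqref{eq:average}.
\end{proof}

Balance passes to tensor products, so phase retrievability does too, up to a constant. Both the dimensions and the ranks multiply.

\begin{corollary}
If $k\le\pr_k(\Phi)$ and $k'\le\pr_{k'}(\Phi')$, then $\pr_{kk'}(\Phi\otimes\Phi')\ge c\,\pr_k(\Phi)\pr_{k'}(\Phi')$.
\end{corollary}

\begin{proof}
The scalings in Corollary \ref{cor:balanced} change none of these three quantities. The tensor product of a $(D,k)$-balanced and a $(D',k')$-balanced super operator is $(DD',kk')$-balanced. Now apply Theorem \ref{thm:ri}.
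\end{proof}

\section{The phase retrieval capacity of a super operator}\label{sec:capacity}

\begin{definition}
For $\Phi\ne0$ and a probability vector $\theta=(\theta_1,\theta_2,\theta_3)$, let
\[
E_\theta(\Phi)=\sup_{A,B,\Lambda\text{ invertible}}\ \sum_{i=1}^3\theta_i\,H\big(\tau_i(\Phi_{A,B,\Lambda})\big).
\]
For $0\le\alpha\le1$, let
\[
C_\alpha(\Phi)=\min_\theta\frac{E_\theta(\Phi)}{1+\alpha\theta_3}.
\]
\end{definition}

The minimum exists because $E_\theta(\Phi)$ is Lipschitz in $\theta$. The number $2^{E_\theta(\Phi)}$ is the \emph{quantum functional} of the tensor $\sum_aS_a\otimes e_a$. We need the following theorem about it.

\begin{theorem}[Christandl--Vrana--Zuiddam \cite{CVZ}]\label{thm:cvz}
For each probability vector $\theta$, the functional $2^{E_\theta}$ on complex tensors of order three is multiplicative under tensor products and additive under direct sums. In particular, $E_\theta(\Phi^{\otimes m})=mE_\theta(\Phi)$.
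\end{theorem}

We can now prove the coding theorem.

\begin{theorem}\label{thm:capacity}
Let $\Phi$ be a nonzero super operator, $0\le\alpha\le1$ and $R>0$. Put $d_m=\lceil2^{Rm}\rceil$ and $k_m=\lceil2^{\alpha Rm}\rceil$.
\begin{enumerate}[(a)]
\item If $R<C_\alpha(\Phi)$, there is $\kappa<\infty$ such that for all large $m$ some subspace $\cE_m\subseteq\cX^{\otimes m}$ of dimension $d_m$ satisfies
\[
\n{\rho-\sigma}_1\le d_m^{\,\kappa}\,\n{\Phi^{\otimes m}(\rho-\sigma)}\qquad\text{for all }\rho,\sigma\in\cP_{k_m}(\cE_m).
\]
\item If $R>C_\alpha(\Phi)+\frac{\log24}{m}$, then no subspace of dimension $d_m$ is $\cP_{k_m}$-phase retrievable for $\Phi^{\otimes m}$.
\end{enumerate}
In particular, $\displaystyle\lim_{m\to\infty}\tfrac1m\log\pr_1(\Phi^{\otimes m})=\min_\theta E_\theta(\Phi)$.
\end{theorem}

\begin{proof}
Normalize $\hs{\Phi}=1$.

(b): Suppose such a subspace exists. By Corollary \ref{cor:balanced}, an invertible scaling of $\Phi^{\otimes m}$ is $(d_m/24,k_m)$-balanced. Its first two marginals have entropy at least $\log(d_m/24)$, and the third has entropy at least $\log(k_md_m/24)$. By Theorem \ref{thm:cvz},
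\[
mE_\theta(\Phi)\ge\log(d_m/24)+\theta_3\log k_m\ge mR(1+\alpha\theta_3)-\log24
\]
for every $\theta$. Hence $R\le C_\alpha(\Phi)+(\log24)/m$.

(a): Let $b=(R,R,(1+\alpha)R)$. The hypothesis says that $\theta\cdot b<E_\theta(\Phi)$ for every $\theta$. Let $K\subseteq\mathbb R^3$ be the closed convex hull of the entropy triples $(H(\tau_i))_{i=1}^3$ of all invertible scalings of $\Phi$. By the minimax theorem,
\[
\max_{h\in K}\min_i(h_i-b_i)=\min_\theta\big(E_\theta(\Phi)-\theta\cdot b\big)>0 .
\]
So some rational convex combination of entropy triples exceeds $b$ in every coordinate. Taking the corresponding tensor product of scalings, we find $m_0$, $\epsilon>0$ and a scaling $\Xi$ of $\Phi^{\otimes m_0}$ with
\[
\hs{\Xi}=1,\qquad H(\tau_i(\Xi))\ge m_0(b_i+2\epsilon)\quad(i=1,2,3).
\]

For $m=\ell m_0+j$ with $0\le j<m_0$, let $\Xi_m=\Xi^{\otimes\ell}\otimes\Phi^{\otimes j}$. Then $\Xi_m=(\Phi^{\otimes m})_{A,B,\Lambda}$ for invertible $A,B,\Lambda$ with $\n{A}_\infty\n{B}_\infty\n{\Lambda}_\infty\le L^m$, where $L$ does not depend on $m$. By the law of large numbers, the sum of the largest $\lfloor2^{m(b_i+\epsilon)}\rfloor$ eigenvalues of $\tau_i(\Xi_m)$ tends to zero. Thus for large $m$, \eqref{eq:union} gives
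\begin{equation}\label{eq:robust}
\hs{(\Xi_m)_{P_1,P_2,P_3}}\ge\tfrac12\qquad\text{whenever each $P_i$ has corank at most }2^{m(b_i+\epsilon)}.
\end{equation}

Now let $P$ and $Q$ be projections of coranks at most $C_2d_m$ and $C_2k_md_m$. Let $P_1,P_2,P_3$ project onto
\[
A^{-1}\range(P),\qquad B^{-1}\range(P),\qquad(\Lambda\ker Q)^\perp .
\]
For large $m$ their coranks are as required in \eqref{eq:robust}. Moreover $AP_1=PAP_1$, $BP_2=PBP_2$ and $P_3\Lambda=P_3\Lambda Q$. By \eqref{eq:ideal},
\[
\tfrac12\le\hs{(\Xi_m)_{P_1,P_2,P_3}}\le L^m\hs{(\Phi^{\otimes m})_{P,P,Q}} .
\]
Therefore $\delta_{k_m}(\Phi^{\otimes m},C_2d_m)\ge L^{-m}/2$, which in particular forces $d_m\le n^m$. Theorem \ref{thm:distance} provides a subspace $\cE_m$ of dimension $d_m$ with
\[
\lambda_{k_m}(\Phi^{\otimes m},\cE_m)\ge c\,L^{-2m}n^{-m}k_m^{-3/2}.
\]
Since $d_m\ge2^{Rm}$, the right side is at least $d_m^{-\kappa}$ for a suitable $\kappa$.

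The final formula is the case $\alpha=0$, together with $\pr_1(\Phi^{\otimes m})\ge1$.
\end{proof}

\begin{remark}
Regarding Theorem \ref{thm:capacity}:
\begin{enumerate}[(i)]
\item When $\cH=\Li(\cY)$, the estimate in (a) also holds with the trace norm on the right, since that norm dominates the Frobenius norm. For a quantum channel and $\alpha=0$, the argument of \cite[Sec.~9]{CI} then gives a polynomial Lipschitz constant for the Bures--Wasserstein distance.
\item Applying (a) at a slightly larger rate and using Theorem \ref{thm:count}, we see that below capacity almost every subspace of dimension $d_m$ is $\cP_{k_m}$-phase retrievable for large $m$.
\item The exponent $\kappa$ depends on $\Phi$, $\alpha$ and $R$. We do not determine its best value.
\end{enumerate}
\end{remark}

\section{Examples among quantum channels and measurements}

The numbers $\pr_k(\Phi)$ and $E_\theta(\Phi)$ depend only on $\range(\Phi^*)$, so in each example we may choose a convenient map with the given range.

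\begin{example}[Twirling channels]
Let a compact group act unitarily on $\cX=\bigoplus_a\C^{s_a}\otimes\C^{r_a}$, where the irreducible representation of type $a$ has dimension $r_a$ and multiplicity $s_a$. The twirling channel has the same kernel as the direct sum $\Phi$ of the partial traces $\Li(\C^{s_a}\otimes\C^{r_a})\to\Li(\C^{s_a})$. The marginals of the $a$th summand are maximally mixed, in dimensions $s_ar_a$, $s_ar_a$ and $s_a^2$. By Theorem \ref{thm:cvz},
\[
C_\alpha(\Phi)=\min_{0\le t\le1}\frac{1}{1+\alpha t}\log\sum_as_a^{1+t}r_a^{1-t}.
\]
For a single use, put $D=\sum_as_a\min\{s_a,r_a\}$. Rescale the $a$th summand to have squared Hilbert--Schmidt norm $s_a\min\{s_a,r_a\}$. The result is $(D,1)$-balanced. On the other hand, the sum $\cU$ of the blocks with $s_a\le r_a$ has $\codim\cU+N_\Phi(\cU)=D$, and $f_1(e)\ge e$. Theorems \ref{thm:ri} and \ref{thm:count} give $cD\le\pr_1(\Phi)\le D$. For related lower bounds see \cite{HL24,BDES}.
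\end{example}

\begin{example}[Pauli channels]
Suppose $\range(\Phi^*)$ is spanned by $N$ mutually orthogonal unitaries, as happens for every Pauli channel. Taking these unitaries as the $S_a$ makes all three marginals maximally mixed. Hence
\[
C_\alpha(\Phi)=\min\Big\{\log n,\ \frac{\log N}{1+\alpha}\Big\}.
\]
In particular the identity channel on $\C^n$ has $C_0=\log n$ and the trace has $C_0=0$, while their tensor product has $C_0=2\log n$. So the capacity has a single-letter formula without being additive.
\end{example}

\begin{example}[Interference with a reference vector]\label{ex:arrow}
Let $e_0,\dots,e_{n-1}$ be an orthonormal basis of $\cX$, with $n\ge2$. By \cite[Prop.~1]{HMW} there is a quantum measurement $\Phi$ whose effects span the same space as $\one$ and the operators $e_0e_j^*$, $e_je_0^*$ for $0\le j<n$. Since $N_\Phi(e_0^\perp)=1$, Theorem \ref{thm:count} gives $\pr_k(\Phi)\le2$, and the span of $e_0,e_1$ attains this value.

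Now put $v_j=(e_0\otimes e_j+e_j\otimes e_0)/\sqrt2$ for $1\le j<n$, and let $\cE$ be the span of these vectors. The compression of $e_0e_i^*\otimes e_je_0^*$ to $\cE$ is $\frac12v_jv_i^*$. Thus $\Phi\otimes\Phi$ is injective on all of $\Li(\cE)$, and for every $k$,
\[
\pr_k(\Phi)=2,\qquad\pr_k(\Phi\otimes\Phi)\ge n-1 .
\]
\end{example}

\begin{thebibliography}{CEHV15}

\bibitem[AKZ21]{AKZ} K. Adiprasito, D. Kazhdan, and T. Ziegler, \emph{On the Schmidt and analytic ranks for trilinear forms}, arXiv:2102.03659.

\bibitem[BCE06]{BCE} R. Balan, P. Casazza, and D. Edidin, \emph{On signal reconstruction without phase}, Appl. Comput. Harmon. Anal. \textbf{20} (2006).

\bibitem[BCR98]{BCR} J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real algebraic geometry}, Springer, 1998.

\bibitem[BDES24]{BDES} T. Bendory, N. Dym, D. Edidin, and A. Suresh, \emph{A transversality theorem for semi-algebraic sets with application to signal recovery from the second moment and cryo-EM}, arXiv:2405.04354.

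\bibitem[BLM13]{BLM} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration inequalities}, Oxford University Press, 2013.

\bibitem[BT87]{BT} J. Bourgain and L. Tzafriri, \emph{Invertibility of ``large'' submatrices with applications to the geometry of Banach spaces and harmonic analysis}, Israel J. Math. \textbf{57} (1987).

\bibitem[CDI26]{CI} J. A. Ch\'avez-Dom\'inguez and J. I. Isu, \emph{Phase retrievability of super operators and measurements}, arXiv:2607.26474.

\bibitem[CEHV15]{CEHV} A. Conca, D. Edidin, M. Hering, and C. Vinzant, \emph{An algebraic characterization of injectivity in phase retrieval}, Appl. Comput. Harmon. Anal. \textbf{38} (2015).

\bibitem[CLZ23]{CLZ} M. Christandl, V. Lysikov, and J. Zuiddam, \emph{Weighted slice rank and a minimax correspondence to Strassen's spectra}, J. Math. Pures Appl. \textbf{172} (2023).

\bibitem[CM22]{CM} A. Cohen and G. Moshkovitz, \emph{Structure vs.\ randomness for bilinear maps}, Discrete Anal. (2022).

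\bibitem[CVZ23]{CVZ} M. Christandl, P. Vrana, and J. Zuiddam, \emph{Universal points in the asymptotic spectrum of tensors}, J. Amer. Math. Soc. \textbf{36} (2023).

\bibitem[Der22]{Der} H. Derksen, \emph{The $G$-stable rank for tensors and the cap set problem}, Algebra Number Theory \textbf{16} (2022).

\bibitem[Fla62]{Fla} H. Flanders, \emph{On spaces of linear transformations with bounded rank}, J. London Math. Soc. \textbf{37} (1962).

\bibitem[HJLS19]{HJLS} D. Han, T. Juste, Y. Li, and W. Sun, \emph{Frame phase-retrievability and exact phase-retrievable frames}, J. Fourier Anal. Appl. \textbf{25} (2019).

\bibitem[HL24]{HL24} D. Han and K. Liu, \emph{Zero-error correctibility and phase retrievability for twirling channels}, Rep. Math. Phys. \textbf{93} (2024).

\bibitem[HL26]{HL26} D. Han and K. Liu, \emph{Frame phase retrievability and state distinguishability of quantum channels}, arXiv:2608.30006.

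\bibitem[HMW13]{HMW} T. Heinosaari, L. Mazzarella, and M. M. Wolf, \emph{Quantum tomography under prior information}, Comm. Math. Phys. \textbf{318} (2013).

\bibitem[HP20]{HP} P. Hayden and G. Penington, \emph{Approximate quantum error correction revisited: introducing the alpha-bit}, Comm. Math. Phys. \textbf{374} (2020).

\bibitem[HW12]{HW} P. Hayden and A. Winter, \emph{Weak decoupling duality and quantum identification}, IEEE Trans. Inform. Theory \textbf{58} (2012).

\bibitem[KMZ23]{KMZ} S. Kopparty, G. Moshkovitz, and J. Zuiddam, \emph{Geometric rank of tensors and subrank of matrix multiplication}, Discrete Anal. (2023).

\bibitem[KN79]{KN} G. Kempf and L. Ness, \emph{The length of vectors in representation spaces}, Lecture Notes in Math., vol. 732, Springer, 1979.

\bibitem[KRT17]{KRT} R. Kueng, H. Rauhut, and U. Terstiege, \emph{Low rank matrix recovery from rank one measurements}, Appl. Comput. Harmon. Anal. \textbf{42} (2017).

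\bibitem[KW17]{KW} M. Kech and M. M. Wolf, \emph{Constrained quantum tomography of semi-algebraic sets with applications to low-rank matrix recovery}, Inf. Inference \textbf{6} (2017).

\bibitem[LH23]{LH} K. Liu and D. Han, \emph{Phase retrievability of frames and quantum channels}, Linear Algebra Appl. (2023).

\bibitem[LHN26]{LHN} K. Liu, D. Han, and O. Nour, \emph{Enhancing phase retrievability of quantum channels via interferometric coupling}, arXiv:2604.24363.

\bibitem[Mou22]{Mou} J. Mourtada, \emph{Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices}, Ann. Statist. \textbf{50} (2022).

\bibitem[Oli16]{Oli} R. I. Oliveira, \emph{The lower tail of random quadratic forms with applications to ordinary least squares}, Probab. Theory Related Fields \textbf{166} (2016).

\bibitem[Ver18]{Ver} R. Vershynin, \emph{High-dimensional probability}, Cambridge University Press, 2018.

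\bibitem[Wea17]{Wea} N. Weaver, \emph{A ``quantum'' Ramsey theorem for operator systems}, Proc. Amer. Math. Soc. \textbf{145} (2017).

\end{thebibliography}

\end{document}
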